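# Markov Clustering Converges on Almost Every Similarity Matrix Under Logarithmic Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov Cluster algorithm (MCL) groups data by alternately squaring a stochastic matrix and raising its entries to a power $r>1$. In practice the iterates settle quickly on a partition of the data. The classical guarantees are local, and whether this happens for typical symmetric inputs is a long-standing open question.

We answer it affirmatively for $r\ge C\log n$, where $n$ is the number of data points and $C$ is an absolute constant. For Lebesgue-almost every symmetric similarity matrix, the process then converges doubly exponentially to a partition with one center per cluster. The result follows from a dichotomy whose constants do not depend on $n$. For every $r>1$, we also show that overlapping clusters arise only from a null set of inputs. Almost-everywhere convergence at the default value $r=2$ remains open.

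## I. Introduction

Clustering from pairwise similarities is a basic task in unsupervised learning. The Markov Cluster algorithm of van Dongen [1], [2] is a widely used method for it, notably in the detection of protein families [3]. The algorithm converts the similarities into a random walk and alternates two operations. *Expansion* squares the transition matrix, which spreads probability. *Inflation* raises every entry to a power $r>1$ and renormalizes, which concentrates it. The clusters are read from the limit, so the method relies on a limit existing and describing a partition.

Van Dongen classified the matrices fixed by both operations, proved fast convergence near them, and studied their stability [1], [2]. He conjectured convergence for symmetric inputs [4]. He also found symmetric *flip-flop* states, in which inflation exactly undoes expansion and no clustering ever appears [1]. Convergence to a partition can therefore hold only outside an exceptional set. A global contraction argument in Hilbert's projective metric was recently proposed in [5, App. A]. Such a contraction is not available, since on rank-one matrices one step multiplies Hilbert distances by exactly $r$. This leaves the question: does MCL reach a partition from almost every symmetric input?

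We prove that it does when $r\ge C\log n$. To our knowledge, this is the first global guarantee of this kind. The exponent is fixed before the input is chosen, so the proof must handle near-ties that inflation fails to resolve and expansion may recreate indefinitely.

We show that an orbit which never reaches a partition contains a nearly autonomous set of vertices with a rigid structure. On this set the dynamics expands an explicit family of perturbations, and a covering argument shows that such orbits have measure zero. Inflation is the softmax temperature map at temperature $1/r$. As in [6], we estimate this map in logarithmic coordinates, where its Lipschitz constant does not depend on the dimension. Invariant cones are a standard tool in hyperbolic dynamics [7], and we pull null sets back along the iteration as in analyses of saddle avoidance [8].

## II. Notation and Preliminaries

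### A. Notation

Let $V=\{1,\dots,n\}$ with $n\ge2$. Let $\mathcal S$ be the set of symmetric $n\times n$ matrices with positive entries, equipped with Lebesgue measure. Logarithms of matrices are taken entrywise, $\|\cdot\|$ is the largest absolute entry, and $\mathbf 1$ is the all-ones array. Constants in $O(\cdot)$ are absolute. We often omit the time $t$, and a prime denotes time $t+1$.

### B. The Markov Cluster Process

For $S\in\mathcal S$, define:
$$d_i=\sum_jS_{ij},\qquad P_{ij}=\frac{S_{ij}}{d_i},\qquad Q=P^2,\qquad K_{ij}=d_iQ_{ij}=\sum_k\frac{S_{ik}S_{kj}}{d_k}.$$
The matrix $K$ is positive semidefinite and has row sums $d_i$. Starting from $S(0)\in\mathcal S$, we iterate:
$$S'=F(S),\qquad F(S)_{ij}=K_{ij}^{\,r}.\tag{1}$$
Then $P'_{ij}=Q_{ij}^r/\sum_lQ_{il}^r$, so $P(t)$ is the MCL process, written with rows in place of columns. Multiplying $S(0)$ by a constant does not change $P(t)$.

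**Definition 1.** A *hard clustering* is a matrix $\Pi$ with $\Pi_{i,f(i)}=1$ and all other entries zero, where $f:V\to V$ satisfies $f\circ f=f$. The fixed points of $f$ are its *centers*.

### C. Negligible Terms

A sequence $a_t$ is *negligible* if $\Lambda^ta_t\to0$ for every $\Lambda>0$. Given an orbit, a *small term* is a ratio $a(S)$ of polynomials with nonnegative coefficients in the entries of $S$, such that $a(S(t))$ is negligible. For two orbits, we write:
$$\Delta_t=\|\log\tilde S(t)-\log S(t)\|.$$
Lemmas 7–9 in the Appendix collect the elementary facts that we need about these notions and about null sets.

## III. Main Result

The following condition says that every row of the expanded matrix eventually keeps a peak.

**Assumption 1.** For all large $t$ and all $i\in V$, $\max_jQ_{ij}(t)\ge1/M$.

Every orbit satisfies Assumption 1 with $M=n$. We state our results here and prove them in Section IV.

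**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n,M\ge2$ and $r\ge C\log M$. For almost every $S(0)\in\mathcal S$, either Assumption 1 fails, or there are a hard clustering $\Pi$ and $c>0$ such that:*
$$\|P(t)-\Pi\|\le e^{-cr^t}\quad\text{for all large }t.\tag{2}$$
*In particular, if $r\ge C\log n$, then (2) holds on an open subset of $\mathcal S$ of full measure.*

The word "almost" is needed, as the input $S(0)=\mathbf 1$ shows. By Lemma 9, the theorem still holds if finitely many initial steps use other exponents, such as $r=2$. The measure is taken over all of $\mathcal S$, so a sparse graph is covered after an arbitrarily small random perturbation of all its entries.

For smaller exponents we obtain a conditional statement.

**Proposition 1.** *Let $r>1$ and $n\ge2$. For almost every $S(0)\in\mathcal S$, each of the following implies (2):*

1. *At some time, the degrees $d_1,\dots,d_n$ differ pairwise by factors larger than $n$.*
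2. *$P(t)$ converges to an idempotent matrix.*

Idempotent limits can describe overlapping clusters, or clusters with several centers [1]. By part 2, both outcomes have measure zero, including at $r=2$.

## IV. Proof of the Main Result

We first locate the part of an orbit that fails to converge. We then determine its structure and show that this structure is unstable.

A vertex $i$ is *settled* if there is a vertex $b$ such that $1-P_{ib}$ and $1-P_{bb}$ are negligible. We write $f(i)=b$, call $b$ a center, and let $R$ be the set of settled vertices. Centers belong to $R$.

A nonempty set $B\subseteq V\setminus R$ is *closed* if $P_{ij}$ is negligible for all $i\in B$ and $j\notin B\cup R$. If $R\ne V$, then $V\setminus R$ is closed. We call a minimal closed set a *core*.

**Lemma 1.** *Let $r>1$ and let $B$ be a core. There is a unique rescaling of $S(0)$ such that, with $Z_i=\sum_jQ_{ij}^r$:*
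$$\log d_i(t)=\sum_{\tau\ge0}r^{-\tau-1}\log\frac1{Z_i(t+\tau)}\in[0,\log n]\qquad(i\in B,\ t\ge0).\tag{3}$$

*Proof.* We have $d_i'=d_i^rZ_i$ and $n^{1-r}\le Z_i\le1$. Hence $u_i=\lim_tr^{-t}\log d_i(t)$ exists, and $\log d_i(t)$ equals $r^tu_i$ plus the series in (3).

If $u_j<u_i$, then $P_{ij}\le d_j/d_i$ is negligible. The vertices of $B$ with the largest $u_i$ thus form a closed set, so $u$ is constant on $B$ by minimality. Multiplying $S(0)$ by $e^c$ adds $c$ to every $u_i$, and we choose $c$ to make $u=0$ on $B$. ∎

We call an orbit satisfying (3) *normalized*.

**Lemma 2.** *Let $r>1$. The inputs whose orbit has a core with one vertex form a null set.*

*Proof.* Let the core be $\{i\}$, and write $q=P_{ii}$ and $y_j=P_{ij}$ for $j\in R$. For non-centers $j\in R$ and centers $b$, up to negligible errors:
$$Q_{ii}=q^2,\qquad Q_{ij}=qy_j,\qquad Q_{ib}=(1+q)y_b+\sum_{j\ne b:\,f(j)=b}y_j.$$
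Say that an entry *survives* if its lower limit is positive. Since $P'_{ij}\le(nQ_{ij})^r$, Lemma 7 shows that $q$ and each non-center $y_j$ either survive or are negligible. If no non-center $y_j$ survives, the same dichotomy holds for each $y_b$. As $i$ is not settled, one of three cases occurs:

- A non-center $y_j$ survives, and hence so does $q$. Put $\ell=\log(y_j/q)$ and $\psi(\ell)=r\ell$.
- No non-center $y_j$ survives, and two entries $y_b,y_c$ do. Put $\ell=\log(y_b/y_c)$ and $\psi(\ell)=r\ell$.
- Only $q$ and one $y_b$ survive. Put $\ell=\log(y_b/q)$ and $\psi(\ell)=r\ell+r\log(2+e^\ell)$.

In every case $\ell_t$ is bounded, $\psi$ has slope at least $r$, and:
$$\ell_{t+1}=\psi(\ell_t)+e_t.$$
Here $e_t$ is a fixed linear combination of expressions $\log(1+a)$ with $a$ a small term. To see this, divide each discarded sum by the corresponding surviving quantity. For center columns also use $1-P_{bb}=\sum_{l\ne b}P_{bl}$, and in the third case use $1+q=2q+y_b+\sum_{l\ne i,b}P_{il}$.

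Fix $R$, $f$, $i$, the surviving entries, and a time $t_0$ after which these small terms are at most $\gamma(3r)^{-t}$. If $\gamma$ is small enough, Lemma 8 gives $|e_t-\tilde e_t|\le\frac{r-1}2\Delta_{t_0}$ for any two such orbits and all $t\ge t_0$.

Suppose that two of them differ at time $t_0$ only in the symmetric entry of $S$ corresponding to the numerator of $\ell$. Then $|\ell_{t_0}-\tilde\ell_{t_0}|=\Delta_{t_0}$. By induction, $|\ell_t-\tilde\ell_t|$ grows by a factor of at least $(1+r)/2$ per step. Boundedness forces $\Delta_{t_0}=0$.

The Borel set of such matrices $S(t_0)$ therefore meets each line in one coordinate direction at most once, and is null by Fubini's theorem. Lemma 9 and a countable union finish the proof. ∎

Until the end of the proof of Theorem 1, we consider a normalized orbit that satisfies Assumption 1 and has a core $B$ of size $m\ge2$. Let $\varepsilon>0$ be a sufficiently small absolute constant, and put $\eta=\sqrt\varepsilon$ and $\zeta=\varepsilon^2M^{-8}$. We choose $C$ so that $r\ge C\log M$ implies:
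$$r\ge1/\varepsilon,\qquad rM^{10}(1-\varepsilon)^{r-2}\le\varepsilon^2.\tag{4}$$
All estimates below concern large $t$. Assumption 1 gives $Z_i\ge M^{-r}$. By (3) and $K_{ij}^r\le d_i'$:
$$1\le d_i\le M^2,\qquad K_{ij}\le M^{2/r}\le1+\varepsilon\qquad(i\in B,\ j\in V).\tag{5}$$
For $i\in B$, call $(i,j)$ *tight* at time $t$ if $K_{ij}(t)>1-\varepsilon$. The other entries almost vanish after inflation:
$$\sum_{j:\,(i,j)\text{ not tight}}S'_{ij}\le(1-\varepsilon)^{r-1}M^2\le\zeta.\tag{6}$$
Finally, for $i,k\in B$ define:
$$\lambda^2=\sum_{k\in B}\frac1{d_k},\qquad\nu_k=\frac1{\lambda^2d_k},\qquad p_k=\lambda\nu_k,\qquad X_{ik}=\lambda S_{ik}.$$
Then $\nu$ is a probability vector on $B$, and $S_{ik}/d_k=p_kX_{ik}$.

**Lemma 3.** *For all large $t$ and all $i,j\in B$:*
$$K_{ij}=1+O(\varepsilon),\qquad\lambda\le1+O(\varepsilon),\qquad\sum_{k\in B}\nu_k(X_{ik}-1)^2=O(\varepsilon).\tag{7}$$

*Proof.* Let $G_t$ be the graph of tight pairs in $B$. We first show that it is eventually connected.

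Otherwise, some partition $B=B_1\cup B_2$ has no tight crossing pair at infinitely many times. Let $a_t$ be the largest total $S$-weight from a vertex of $B$ to the other part. By (6), $\liminf a_t\le\zeta$. Using $K_{ij}=\sum_kS_{ik}P_{kj}$ and (5), we get $a_{t+1}\le(2M^2a_t+e_t)^r$ with $e_t$ negligible. Since $\zeta<(2M^2)^{-2}$, Lemma 7 makes $a_t$ negligible. Then $B_1$ is closed, contradicting minimality.

Write $K_{ij}=\langle\phi_i,\phi_j\rangle$. Each vertex has a tight neighbor, so Cauchy–Schwarz and (5) give $K_{ii}\ge1-3\varepsilon$. A tight pair satisfies $|\phi_i-\phi_j|^2\le4\varepsilon$. Consequently:
$$\operatorname{dist}_{G_t}(i,j)\le4\quad\Longrightarrow\quad K_{ij}(t)\ge1-35\varepsilon.\tag{8}$$
If instead $\operatorname{dist}_{G_t}(i,j)>2$, then for each $k\in B$ one of $(i,k)$ and $(j,k)$ is not tight. By (6), $K_{ij}(t+1)\le2\zeta+o(1)$. Comparing this with (8) at time $t+1$ gives:
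$$\operatorname{diam}G_t\le2\left\lceil\tfrac14\operatorname{diam}G_{t+1}\right\rceil.$$
The diameters are bounded by $n$, so their upper limit $D$ satisfies $D\le2\lceil D/4\rceil$. Hence $D\le2$, and (8) proves the first claim. The second follows from $d_k\ge\sum_{j\in B}K_{kj}\ge m(1-35\varepsilon)$.

For the third, the rows $X_i$ of $X$ satisfy $\langle X_i,X_j\rangle_\nu=K_{ij}-o(1)=1+O(\varepsilon)$. Their average $g=\sum_j\nu_jX_j$ therefore has norm $1+O(\varepsilon)$ in $L^2(\nu)$ and lies within $O(\eta)$ of every row. Since $X$ is symmetric, it lies within $O(\eta)$ of both $(i,k)\mapsto g_k$ and $(i,k)\mapsto g_i$ in $L^2(\nu\otimes\nu)$. Thus $\operatorname{Var}_\nu g=O(\varepsilon)$. As $g\ge0$, it is within $O(\eta)$ of the constant $1$. ∎

We next describe the entries leading from the core to the settled vertices.

**Lemma 4.** *If $j\in R$ is not a center, then $S_{ij}$ is negligible for all $i\in B$. For each center $b$ there is a set $A_b\subseteq B$ such that, for all large $t$, the pair $(i,b)$ is tight exactly when $i\in A_b$. Moreover:*
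$$S_{ib}=w_b+O(\eta)\quad(i\in A_b),\qquad w_b:=\frac1{1+\sum_{k\in A_b}p_k}\in[\tfrac13,1].\tag{9}$$

*Proof.* For $k\in B$ and $j\in R$, we have $S_{kj}P_{j,f(j)}\le K_{k,f(j)}$, so $S_{kj}\le1+2\varepsilon$. Put $c_j=\sum_{k\in B}p_kS_{kj}$. By (7):
$$\sum_{k\in B}\frac{S_{ik}S_{kj}}{d_k}=c_j+O(\eta)\qquad(i\in B).\tag{10}$$

*Non-centers.* Fix a non-center $j\in R$, and write $b=f(j)$ and $\sigma_i=S_{ij}$. The left side of (10) equals $K_{ij}$ up to a negligible error. If column $j$ has no tight entry at infinitely many times, then (6) and Lemma 7, applied to $\max_{i\in B}\sigma_i$ with $L=M^2$, show that $\sigma$ is negligible.

Suppose instead that the column has a tight entry at all large times. Then $c_j\ge1-O(\eta)$, and $K_{ij}\ge1-O(\eta)$ for every $i\in B$. Since $c_j\le\lambda(1+2\varepsilon)$, we get $\lambda\ge1-O(\eta)$ and $p_k=1/(\lambda d_k)\le(1+O(\eta))/m$. Writing $\operatorname{av}$ for the uniform average over $B$, it follows that $\operatorname{av}\sigma\ge1-O(\eta)$. Now $K_{ib}\ge\sigma_i+S_{ib}-o(1)$ and (5) give:
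$$\operatorname{av}_iS_{ib}=O(\eta)\quad\text{at all large times}.\tag{11}$$

Let $I_t=\{i\in B:\sigma_i\ge\frac12\}$ and $\alpha_t=1-|I_t|/m$, so that $\alpha_t=O(\eta)$. Since $\alpha_t$ takes finitely many values, there are arbitrarily large $t$ with $\alpha_{t+1}\le\alpha_t$. Take such a $t$ and put $\theta=2^{-1/r}$. We have $K_{ij}\ge\theta$ for $i\in I_{t+1}$. Since $\sum_{i\in B}S_{ik}/d_k\le1$:
$$\operatorname{av}\sigma\ge\operatorname{av}_iK_{ij}-o(1)\ge\theta-O(\eta)\alpha_t-o(1).$$
The entries of $\sigma$ outside $I_t$ are below $\frac12$, and $\frac12+O(\eta)\le\theta$. The average of $\sigma$ over $I_t$ is therefore at least $\theta-o(1)$. Jensen's inequality gives:
$$\operatorname{av}_iS'_{ib}=\operatorname{av}_iK_{ib}^r\ge(1-\alpha_t)(\theta-o(1))^r\ge\tfrac13.$$
This contradicts (11) and proves the first claim.

*Centers.* We now have:
$$K_{ib}=S_{ib}+c_b+O(\eta)\qquad(i\in B).\tag{12}$$
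Multiplying by $p_i$ and summing gives $(1+\lambda)c_b\le\lambda+O(\eta)$, so $c_b\le\frac12+O(\eta)$. If $(i,b)$ is not tight at a large time, then (6) and (12) give $K'_{ib}\le\frac12+O(\eta)$. Such a pair never becomes tight again, which proves the existence of $A_b$.

For $i\in A_b$, (12) gives $S_{ib}=1-c_b+O(\eta)$. Hence $c_b=(1-c_b)\sum_{k\in A_b}p_k+O(\eta)$, and (9) follows. ∎

Call an entry *active* if it lies in $B\times B$ or has the form $(i,b)$ with $i\in A_b$. Symmetric entries are identified. Let $D_k$ be the sum of the active entries of $S$ in row $k\in B$. For an array $s$ indexed by the active entries, define:
$$\delta_k=\sum_{l:\,(k,l)\text{ active}}\frac{S_{kl}}{D_k}s_{kl},$$
$$(Js)_{ij}=\sum_{k\in B}\nu_k(s_{ik}+s_{kj}-\delta_k),\qquad(Js)_{ib}=w_bs_{ib}+w_b\sum_{k\in A_b}p_k(s_{ik}+s_{kb}-\delta_k).$$
The time-dependent operator $J$ approximates the derivative of $\log S\mapsto\log K$. Its norm is at most $3$, and its range lies in the fixed subspace:
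$$U=\{s:\ s_{ij}=h_i+h_j\text{ on }B\times B\text{ for some }h\in\mathbb R^B\}.$$
This subspace contains $\mathbf 1$ and has dimension $N\ge m\ge2$.

**Lemma 5.** *There is an absolute constant $\kappa\in(0,\frac14]$, independent of $\varepsilon$, such that $\|Js\|\ge4\kappa\|s\|$ for all $s\in U$.*

*Proof.* Let $g=\|Js\|$, and let a bar denote the $\nu$-average. We have $(Js)_{ii}=2h_i+2\bar h-\bar\delta$. Put $c=2\bar h$ and $e_k=\delta_k-c$. Comparing this identity with its average gives:
$$s_{ij}=c+O(g)\quad(i,j\in B),\qquad\bar e=c+O(g).\tag{13}$$
For nonempty $A_b$, let $E_b$ be the $p$-weighted average over $A_b$. Since $w_b\sum_{k\in A_b}p_k=1-w_b$:
$$w_bs_{ib}+(1-w_b)(E_bs_{\cdot b}-E_be)=O(g).$$
Averaging over $i$ gives $E_bs_{\cdot b}=(1-w_b)E_be+O(g)$. Substituting back and using $w_b\ge\frac13$:
$$s_{ib}=(1-w_b)E_be+O(g).\tag{14}$$
Insert (13) and (14) into the definition of $\delta_k$. With $\rho_k=\sum_{b:\,k\in A_b}S_{kb}/D_k\in[0,1]$, we obtain:
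$$e=-c\rho+We+O(g),$$
where $W$ is a nonnegative matrix with row sums at most $\frac23$. Thus $e=-cv+O(g)$, where $v=\sum_{l\ge0}W^l\rho$ has entries in $[0,3]$. Averaging and using (13) gives $c(1+\bar v)=O(g)$. Hence $c$, $e$, and finally $s$ are $O(g)$. ∎

To compare two orbits, we make the discarded terms explicit. By Lemma 4, for $i,j,k\in B$ and centers $b$:
$$\begin{aligned}
d_k&=D_k+\sum_{b:\,k\notin A_b}S_{kb}+a_k,\\
K_{ij}&=\sum_{k\in B}\frac{S_{ik}S_{kj}}{d_k}+a_{ij},\\
K_{ib}&=S_{ib}+\sum_{k\in B}\frac{S_{ik}S_{kb}}{d_k}+a_{ib}-\hat a_{ib}.
\end{aligned}\tag{15}$$
Here $\hat a_{ib}=S_{ib}\sum_{l\ne b}P_{bl}$, and every term denoted by $a$ or $\hat a$ is small.

The *type* of an orbit consists of $R$, $f$, $B$, the sets $A_b$, and a time $t_0$. We require that from $t_0$ on, all preceding estimates hold and the small terms in (15) are at most $\gamma(3r)^{-t}$. By Lemma 8, we can fix $\gamma\le\zeta$ so that these terms differ by at most $\eta\Delta_{t_0}$ between normalized orbits of the same type. There are countably many types, and each imposes Borel conditions on $S(t_0)$.

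Fix $o\in B$. We regard $U$ as a space of symmetric $n\times n$ matrices by giving every inactive entry the value $s_{oo}$. For two orbits of the same type, let $s(t)$ be the active part of $\log\tilde S(t)-\log S(t)$, and let $x_t=\|s(t)\|$. The active entries of $K$ and $\tilde K$ are $1+O(\varepsilon)$, so:
$$x_{t+1}=O(r\varepsilon).\tag{16}$$

**Lemma 6.** *Consider two normalized orbits of the same type with $\log\tilde S(t_0)-\log S(t_0)\in U$. If $x_\tau\le\eta$ for $t_0\le\tau\le t$, then:*
$$x_{t+1}\ge\kappa r\,x_t,\qquad\operatorname{dist}(s(t+1),U)=O(\eta)x_{t+1},\qquad x_t\le\eta/2.$$

*Proof.* Let $y_t=\max_{i\in B}\sum_{b:\,i\notin A_b}|\tilde S_{ib}-S_{ib}|$. We carry along the induction hypothesis:
$$\operatorname{dist}(s(t),U)\le\tfrac\kappa2x_t,\qquad y_t\le\eta x_t,\qquad\Delta_{t_0}\le x_t.\tag{17}$$
It holds at $t_0$, because $\Delta_{t_0}=x_{t_0}$ and $y_{t_0}\le2\zeta\Delta_{t_0}$ by (6).

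Interpolate between the two instances of (15), geometrically in the active entries and linearly in the inactive entries and small terms. Along this path, the active entries and the degrees change by factors $1+O(\eta)$.

In the derivative of $\log K_{ij}$, the summands have weights $\nu_kX_{ik}X_{jk}(1+O(\eta))$. By (7), these are within $O(\eta)$ of $\nu$ in $\ell^1$. For an active $(i,b)$, (7) and (9) similarly put the weights within $O(\eta)$ in $\ell^1$ of $w_b$ and $(w_bp_k)_{k\in A_b}$. The inactive entries and small terms contribute $O(y_t+\zeta x_t+\eta\Delta_{t_0})$, since the degrees stay above $\frac12$ and $\sum_{k\in B}S_{ik}/d_k=O(1)$. Integrating along the path gives:
$$s(t+1)/r=Js(t)+O(\eta)x_t.\tag{18}$$
The same computation gives $|\tilde K_{ib}-K_{ib}|=O(x_t)$ for inactive $(i,b)$.

By (17) and Lemma 5:
$$\|Js(t)\|\ge4\kappa(1-\tfrac\kappa2)x_t-\tfrac{3\kappa}2x_t\ge2\kappa x_t.$$
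For small $\eta$, (18) now gives the first claim. It also gives the second, since $Js(t)\in U$. The third follows from the first and (16), which yield $x_t=O(\varepsilon)$.

Inactive pairs are not tight. Summing $|\tilde K_{ib}^r-K_{ib}^r|$ over them and using (4) and (5) gives:
$$y_{t+1}\le r(1-\varepsilon)^{r-2}\cdot2M^2\cdot O(x_t)=O(\varepsilon^2)x_t.$$
Since $\kappa r\ge1$, (17) holds at time $t+1$. ∎

We can now prove the theorem.

*Proof of Theorem 1.* For a hard clustering with map $f$, put $a=\max_i(1-P_{i,f(i)})$. Then $Q_{i,f(i)}\ge1-2a$, and for $a<\frac12$:
$$a'\le\left(\frac{2a}{1-2a}\right)^r.$$
Hence $R=V$ implies (2), and (2) is an open condition. By Lemmas 2 and 9, it remains to show that the matrices $\log S(t_0)$ of each type form a null set $\mathcal N$.

The set $\mathcal N$ is invariant under adding multiples of $\mathbf 1$. Each line of $\mathcal N$ in this direction contains exactly one normalized point. Fix a translate of $U$. By Fubini's theorem, it suffices to show that the normalized points of $\mathcal N$ in this translate have a null image in its $(N-1)$-dimensional quotient by $\mathbb R\mathbf 1$.

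Call two such points *$t$-close* if $x_\tau\le\eta$ for $t_0\le\tau\le t$. Lemma 6 improves this bound to $\eta/2$, so $t$-closeness is an equivalence relation. There are at most countably many $t_0$-classes. Each $t$-class has diameter at most $\eta(\kappa r)^{-(t-t_0)}$ at time $t_0$.

We count the $(t+1)$-classes inside one $t$-class. Choose a representative of each. The difference $s=s(t+1)$ of any two satisfies:
$$\eta<\|s\|=O(r\varepsilon),\qquad\operatorname{dist}(s,U)=O(\eta)\|s\|.\tag{19}$$

We claim that $\|s-c\mathbf 1\|\ge\|s\|/5$ for every $c\in\mathbb R$. Deleting the inactive entries and small terms from (15) changes the active entries of $K$ by factors $1+O(\varepsilon)$. The resulting map is homogeneous of degree one and $3$-Lipschitz in logarithmic coordinates. Along both orbits its values are $1+O(\varepsilon)$, so:
$$|c|\le3\|s-c\mathbf 1\|+O(\varepsilon).$$
Thus $\|s\|\le4\|s-c\mathbf 1\|+O(\varepsilon)$, and the claim follows from $\|s\|>\sqrt\varepsilon$.

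Let $\pi$ be the projection onto $U$ that replaces $s_{ij}$ by $(s_{ii}+s_{jj})/2$ on $B\times B$ and keeps the other active entries. It has norm one, so $\|s-\pi s\|=O(\eta)\|s\|$ by (19). The projected representatives are therefore $\eta/10$-separated in $U/\mathbb R\mathbf 1$, and lie in a ball of radius $O(r\varepsilon)$. Comparing volumes, there are at most $(1+O(r\eta))^{N-1}$ of them.

The image of one $t_0$-class consequently has outer measure at most a constant times:
$$\left(\frac{1+O(r\eta)}{\kappa r}\right)^{(N-1)(t-t_0)}.$$
By (4), the fraction is less than $\frac12$ when $\varepsilon$ is small enough. Letting $t\to\infty$ completes the proof. ∎

*Proof of Proposition 1.* As above, $R=V$ implies (2) for every $r>1$. By Lemma 2, we need only consider a core $B$ of size $m\ge2$. By (3), its degrees stay within a factor $n$ of each other, which proves part 1.

For part 2, let $H$ be the $B\times B$ block of the limit. It is idempotent because $B$ is closed and settled rows vanish on $B$ in the limit. Its support is symmetric by (3). It is irreducible, since otherwise Lemma 7 would split the core as in the proof of Lemma 3, now with $L=2n$.

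An irreducible, idempotent, substochastic matrix is stochastic and positive. The limit is also fixed by inflation, so every entry of $H$ equals $1/m$. The largest probability $a_t$ of leaving $B$ tends to zero and satisfies $a_{t+1}\le(2na_t)^r$, so it is negligible. Along the normalized orbit, (3) gives $d_i\to m$, and hence $S_{ij}\to1$ on $B\times B$.

Take $B\times B$ as the active entries, and let $J$ be the operator above at this limit. It is a projection onto $U$. Given $\beta>0$, group the orbits by $B$ and by a time $t_0$ after which the active entries are sufficiently close to $1$ and the small terms are sufficiently small. The mean value theorem and Lemma 8 give, for two orbits in one group:
$$\|s(t+1)/r-Js(t)\|\le\beta(x_t+\Delta_{t_0}).$$
Suppose that their difference at time $t_0$ lies in $U$, and put $v_t=\|Js(t)\|$. Choose $\beta\le1/30$ with $r(1-9\beta)>1$. Induction gives $x_t\le2v_t$, $\Delta_{t_0}\le v_t$, and $v_{t+1}\ge r(1-9\beta)v_t$.

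Since $v_t\to0$, the two orbits agree at time $t_0$. Each group thus meets each translate of $U$ in at most a line. As $\dim U=m\ge2$, Fubini's theorem and Lemma 9 finish the proof. ∎

## V. Conclusion

We proved that MCL with inflation exponent $r\ge C\log n$ converges to a hard clustering from almost every symmetric similarity matrix. For every exponent, we proved that overlapping clusters are exceptional.

The constant $C$ is large and has not been optimized, and the theorem does not cover $r=2$. For small exponents, many small entries can together outweigh the largest entry of a row after inflation, so (6) fails. Lemmas 1 and 2 reduce this remaining case to a single question: can cores with two or more vertices arise from a set of inputs of positive measure?

## Appendix: Auxiliary Lemmas

**Lemma 7.** *Let $r>1$ and $L\ge1$. Suppose that $a_t,e_t\ge0$, that $e_t$ is negligible, and that $a_{t+1}\le(La_t+e_t)^r$ for all large $t$. If $\liminf a_t<L^{-r/(r-1)}$, then $a_t$ is negligible.*

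*Proof.* Choose $\alpha$ strictly between $\liminf a_t$ and $L^{-r/(r-1)}$. Then $L(L\alpha)^{r-1}<1$. Hence there is $q<1$ such that, for large $t$, $a_t\le\alpha$ implies $a_{t+1}\le q(a_t+e_t)\le\alpha$. It follows that $a_t\to0$.

The inequality $a_{t+1}\le q(a_t+e_t)$ therefore holds eventually for every $q>0$. Taking $q<1/\Lambda$ gives $\Lambda^ta_t\to0$. ∎

**Lemma 8.** *Let $a$ be a ratio of polynomials with nonnegative coefficients. There is a constant $L_a$ such that, if $a(S(t))$ and $a(\tilde S(t))$ are at most $\gamma(3r)^{-t}$ for all $t\ge t_0$, then:*
$$|a(S(t))-a(\tilde S(t))|\le L_a\gamma\Delta_{t_0}\qquad(t\ge t_0).$$

*Proof.* We may assume $a\not\equiv0$. Then $\log a$ is $L_a$-Lipschitz in $\log S$, where $L_a$ is the sum of the degrees of the numerator and denominator. Each summand of $K_{ij}$ changes by a factor of at most $e^{3\Delta_t}$, so $\Delta_{t+1}\le3r\Delta_t$. The claim follows from $|a-\tilde a|\le\max(a,\tilde a)\,|\log a-\log\tilde a|$. ∎

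**Lemma 9.** *For every $r>0$, the preimage under $F$ of a null subset of $\mathcal S$ is null.*

*Proof.* The matrix $F(S)$ determines $K$, whose row sums determine $D=\operatorname{diag}(d)$. If $S$ is positive definite, then $D^{-1/2}SD^{-1/2}$ is the unique positive definite square root of $D^{-1/2}KD^{-1/2}$. Thus $F$ is injective on a nonempty open subset of $\mathcal S$.

By the constant rank theorem, the Jacobian determinant of $F$ is not identically zero. It is real analytic on the connected set $\mathcal S$, so it vanishes only on a null set. The complement of that set is covered by countably many open sets on which $F$ is a diffeomorphism, and diffeomorphisms preserve null sets. ∎
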